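\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Convergence of diagonal scaling to the optimal assignment\\
by Birkhoff decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Sharify, Gaubert and Grigori: the
bistochastic scaling of the $p$th Hadamard power of a matrix with total support
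converges exponentially fast, as $p\to\infty$, to the convex combination of
optimal permutation matrices that has maximal entropy. Two chains of
inequalities give both the limit and an explicit error bound, valid for every
$p>0$. We also prove their expansion of the scaled matrix in convergent
generalized Dirichlet series, using the implicit function theorem in place of
o-minimality. As a by-product, we obtain a formula for the exact speed of
convergence.

\medskip\noindent
\emph{Keywords:} optimal assignment; entropy maximization; matrix scaling;
Birkhoff decomposition; generalized Dirichlet series.
\end{abstract}

\section{Introduction}

The optimal assignment problem asks, for a non-negative $n\times n$ matrix
$A=(a_{ij})$, for a permutation $\sigma$ maximizing $\prod_i a_{i\sigma(i)}$.
Combinatorial algorithms for it go back to Kuhn~\cite{Kuhn}. It can also be
approached by adding an entropy term to its linear programming
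formulation~\cite{KY}, a device that is now standard in computational optimal
transport~\cite{Cuturi}. One then maximizes
\begin{equation}\label{eq:J}
J_p(X)=\sum_{ij}x_{ij}\log a_{ij}+p^{-1}S(X),\qquad
S(X)=-\sum_{ij}x_{ij}\log x_{ij},
\end{equation}
over the bistochastic matrices $X$, where $p>0$ and $0\log 0=0$. The maximizer
$X(p)$ is a diagonal scaling of the Hadamard power $A^{(p)}=(a_{ij}^p)$.

Sharify, Gaubert and Grigori~\cite[Section~2]{SGG} proved that, if $A$ has total
support, then
\begin{enumerate}
\item[(i)] $X(p)$ converges, as $p\to\infty$, to the matrix $X^*$ of maximal
entropy in the convex hull $F$ of the optimal permutation matrices;
\item[(ii)] $X(p)-X^*=O(\exp(-cp))$ for some $c>0$;
\item[(iii)] for large $p$, each entry of $X(p)$ is the sum of an absolutely
convergent generalized Dirichlet series in $\exp(-p)$.
\end{enumerate}
They obtain (i) by compactness, (iii) from the o-minimal structure of van den
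Dries and Speissegger~\cite{DS}, and (ii) from (i) and (iii).

Statements (i) and (ii) had been established for linear programs by Cominetti
and San Mart\'{\i}n~\cite{CSM}, through an asymptotic analysis of the dual
trajectory. The simplest proof of an exponential bound that we know is due to
Weed~\cite{Weed}, and it also covers general linear programs. It splits a convex
decomposition of $X(p)$ into optimal and non-optimal vertices, and controls the
weight of the latter by three lemmas on entropy and a fixed-point inequality.
It bounds the distance from $X(p)$ to the face $F$, so it gives neither (i) nor
(ii) when there are several optimal permutations. As for (iii), the path $X(p)$
lies on an algebraic curve when the numbers $\log a_{ij}$ are integers, but not
in general~\cite{STVR}. We know of no earlier proof of (iii) for arbitrary $A$
other than the one in~\cite{SGG}.

In Section~\ref{sec:conv}, we prove (i) and (ii) together. We keep Weed's
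splitting, but bound each coefficient of the decomposition directly, by the
geometric mean of the entries along its permutation. One comparison of relative
entropies then locates $X(p)$ near $X^*$. The proof takes no limit and needs no
information on the dual trajectory or on series.

In Section~\ref{sec:speed}, we prove (iii). The same decomposition gives the
order of magnitude of every entry of $X(p)$. Once these orders are divided out,
the implicit function theorem applies at $p=\infty$. We finish with a formula
for the best constant $c$ in (ii), which was asked for
in~\cite[Section~2.3]{SGG}. The algorithms developed in the later sections
of~\cite{SGG} are not considered here.

\section{Entropy maximization and Birkhoff decomposition}\label{sec:conv}

In this section, we fix the notation, recall two classical facts about
bistochastic matrices, and prove the convergence theorem
(Theorem~\ref{thm:main}).

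\subsection{Background results}

Let $G=\{(i,j)\mid a_{ij}>0\}$. We denote its elements by $e,f$, and put
$b_e=\log a_e$. A permutation $\sigma$ is identified with the set of pairs
$(i,\sigma(i))$, and \emph{only permutations contained in $G$ are considered}.
Throughout the paper, $A$ has \emph{total support}: $G$ is non-empty and each of
its elements lies on a permutation. The \emph{gap} of $\sigma$ is
\[
\Delta(\sigma)=\max_\pi\sum_{e\in\pi}b_e-\sum_{e\in\sigma}b_e ,
\]
so that $\sigma$ is optimal when $\Delta(\sigma)=0$. Let $\Delta$ be the least
positive gap, with $\Delta=\infty$ if every permutation is optimal.

A bistochastic matrix with a positive entry outside $G$ has $J_p=-\infty$. We
therefore work in the set $\B\subset\R^G$ of bistochastic matrices vanishing
outside $G$. The space $\R^G$ carries the Euclidean scalar product and norm, and
logarithms are taken entrywise on $G$. Diagonal scaling adds to the logarithm of
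a matrix an element of the subspace
\[
V=\{(u_i+v_j)_{(i,j)\in G}\mid u,v\in\R^n\}.
\]
For $d=(u_i+v_j)\in V$, the number $\ip{d}{X}=\sum_iu_i+\sum_jv_j$ is the same
for all $X\in\B$. We denote it by $\kappa(d)$. In particular,
\begin{equation}\label{eq:kappa}
\sum_{e\in\sigma}d_e=\kappa(d)\qquad\text{for every $d\in V$ and every
permutation $\sigma$.}
\end{equation}
Conversely, a non-negative $X\in\R^G$ with $\ip{d}{X}=\kappa(d)$ for all
$d\in V$ lies in $\B$, because $V$ contains the indicators of the rows and of
the columns.

The first classical fact is the theorem of Birkhoff~\cite{Birkhoff}. Combined
with Carath\'eodory's theorem, it writes every $X\in\B$ as a convex combination
of at most $n^2$ permutation matrices:
\begin{equation}\label{eq:birk}
X=\sum_\sigma\lambda_\sigma P_\sigma,\qquad\text{whence}\qquad
\lambda_\sigma\leq x_e\quad\text{for all }e\in\sigma .
\end{equation}

The second is the theorem of Sinkhorn and Knopp~\cite{SK}: a matrix with total
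support can be made bistochastic by multiplying its rows and columns by positive
numbers. Its relation with entropy maximization is standard (see
Csisz\'ar~\cite{Csiszar}), and we include the verification. Write
$D(Y|X)=\sum_{e\in G}y_e\log(y_e/x_e)$.

\begin{proposition}\label{prop:scaling}
The function $J_p$ has a unique maximizer $X(p)$. It is the only $X\in\B$ that is
positive on $G$ and satisfies $\log X\in pb+V$. For this $X$ and all $Y\in\B$,
\begin{equation}\label{eq:KL}
p\bigl(J_p(X)-J_p(Y)\bigr)=D(Y|X)\geq\tfrac12\|Y-X\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
The Sinkhorn--Knopp theorem, applied to $A^{(p)}$, provides such an $X$. The
equality in~\eqref{eq:KL} holds because $pJ_p(Y)=\kappa(pb-\log X)-D(Y|X)$. For
the inequality, sum over $G$ the Taylor bound $y\log(y/x)\geq y-x+(y-x)^2/2$,
valid for $0<x\leq1$ and $0\leq y\leq 1$. By~\eqref{eq:KL}, any such $X$ is the
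unique maximizer of $J_p$.
\end{proof}

\subsection{Exponential convergence to optimal assignment}

Since $S$ is continuous and strictly concave, it has a unique maximizer $X^*$ on
the convex hull $F$ of the optimal permutation matrices.

\begin{theorem}\label{thm:main}
Let $A$ have total support. Then, for every $p>0$,
\[
\|X(p)-X^*\|\leq 2n^{3/2}\exp\Bigl(-\frac{p\Delta}{2n}\Bigr).
\]
\end{theorem}

\begin{proof}
Decompose $X=X(p)$ as in~\eqref{eq:birk}, and let $\pi$ be an optimal
permutation. By~\eqref{eq:kappa}, applied to $\log X-pb$,
\[
\lambda_\sigma^n\leq\prod_{e\in\sigma}x_e
=\exp(-p\Delta(\sigma))\prod_{e\in\pi}x_e\leq\exp(-p\Delta(\sigma)).
\]
The non-optimal permutations thus have total weight
$\eta\leq n^2\exp(-p\Delta/n)$, and it suffices to show that
$\|X-X^*\|^2\leq4n\eta$.

If $\eta\geq1/2$, this follows from $\|X-X^*\|^2\leq\sum_e(x_e+x_e^*)=2n$.
Otherwise, delete the non-optimal terms from~\eqref{eq:birk} and divide by
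$1-\eta$. This gives a matrix $Y\in F$ with $Y\leq X/(1-\eta)$ entrywise. The
linear part of $J_p$ is constant on $F$, so $J_p(X^*)\geq J_p(Y)$,
and~\eqref{eq:KL} yields
\[
\tfrac12\|X^*-X\|^2\leq D(X^*|X)\leq D(Y|X)\leq n\log\frac1{1-\eta}\leq2n\eta .
\qedhere
\]
\end{proof}

This proves (i) and (ii). When $F$ is a single point, we obtain the following.

\begin{corollary}
If $\pi$ is the only optimal permutation, then $X(p)\to P_\pi$ exponentially fast
as $p\to\infty$.
\end{corollary}

\begin{remark}
The splitting into optimal and non-optimal vertices is taken from~\cite{Weed}.
The invariance under scaling of the ratio of two permutation weights is
classical. It is used in~\cite[Section~3.3]{SGG} to find the support of the
limit of the deformed Sinkhorn iteration.
\end{remark}

\section{Series expansion and speed of convergence}\label{sec:speed}

In this section, we describe the individual entries of $X(p)$. We prove (iii) in
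a slightly more precise form (Theorem~\ref{thm:series}), and then determine the
exact speed of convergence (Proposition~\ref{prop:rate}). We put $t=\exp(-p)$.

\subsection{Expansion in generalized Dirichlet series}

A \emph{generalized Dirichlet series} is a sum $\sum_\alpha c_\alpha t^\alpha$
with real exponents, only finitely many of which lie below any given bound.

\begin{theorem}\label{thm:series}
Let $A$ have total support. There are numbers $\gamma_e\geq0$ and
$\beta_1,\dots,\beta_m>0$, and functions $\Phi_e$ analytic and positive near
$0\in\R^m$, such that
\[
x_e(p)=t^{\gamma_e}\,\Phi_e(t^{\beta_1},\dots,t^{\beta_m})
\]
for all $e\in G$ and all large $p$. In particular, each entry of $X(p)$ is the
sum of a generalized Dirichlet series that converges absolutely in a punctured
disk $0<|t|<\delta$.
\end{theorem}

The exponents $\gamma_e$ come from the next lemma.

\begin{lemma}\label{lem:order}
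There are a non-negative vector $\gamma\in-b+V$ and a constant $C$, the latter
depending only on $n$, such that $|\log x_e(p)+p\gamma_e|\leq C$ for all
$e\in G$ and $p>0$.
\end{lemma}

\begin{proof}
In the decomposition~\eqref{eq:birk}, some $\lambda_\sigma$ is at least $1/n^2$,
and for each $e$, some $\sigma\ni e$ has $\lambda_\sigma\geq x_e/n^2$. Hence,
with $L=2\log n$, the non-positive vector $\ell=\log X(p)$ has two properties:
\begin{enumerate}
\item[(a)] there is a permutation $\sigma$ with $\ell_f\geq-L$ for all
$f\in\sigma$;
\item[(b)] each $e\in G$ lies on a permutation $\sigma$ with
$\ell_f\geq\ell_e-L$ for all $f\in\sigma$.
\end{enumerate}
Both survive multiplication by a number in $(0,1]$. So, for $q\geq p$, they also
hold for $\ell'=(p/q)\log X(q)$. We bound the difference $w=\ell-\ell'$, which
lies in $V$.

By (a), \eqref{eq:kappa} and $\ell'\leq0$, we have $\kappa(w)\geq-nL$. Exchanging
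$\ell$ and $\ell'$, we get $|\kappa(w)|\leq nL$. Now list the elements $e$ of $G$
by non-increasing value of $\max(\ell_e,\ell'_e)$. We claim that the $k$th one
satisfies $|w_e|\leq(2n)^kL$. By symmetry, assume $\ell_e\geq\ell'_e$. Take
$\sigma\ni e$ as in (b), and put $M=(2n)^{k-1}L$. If $f\in\sigma$ comes before
$e$, then $w_f\geq-M$ by induction. If it comes after $e$, then
$\ell_f\geq\ell_e-L\geq\ell'_f-L$, so again $w_f\geq-M$. Therefore
\[
0\leq w_e=\kappa(w)-\sum_{f\in\sigma\setminus\{e\}}w_f\leq nL+(n-1)M\leq2nM ,
\]
which proves the claim. With $C=(2n)^{n^2}L$, we have shown that
\[
\bigl|p^{-1}\log x_e(p)-q^{-1}\log x_e(q)\bigr|\leq C/p
\qquad\text{for all }q\geq p .
\]
By the Cauchy criterion, the non-negative vectors $-q^{-1}\log X(q)\in-b+V$ have
a limit $\gamma$ as $q\to\infty$. Letting $q\to\infty$ in the last inequality
gives the lemma.
\end{proof}

We use the analytic implicit function theorem~\cite[Chapter~2]{KP}: if $H(z,s)$
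is real analytic, $H(z^*,0)=0$ and $\partial_zH(z^*,0)$ is invertible, then there
is a map $\zeta$, analytic near $0$, with $\zeta(0)=z^*$ and $H(\zeta(s),s)=0$.

\begin{proof}[Proof of Theorem~\ref{thm:series}]
By Lemma~\ref{lem:order}, $x_e(p)=t^{\gamma_e}\exp(z_e(p))$, where
$z(p)=\log X(p)+p\gamma$ lies in $V$ and is bounded. Let $z^*\in V$ be an
accumulation point of $z(p)$ as $p\to\infty$.

\emph{The equations.} Order $G$ by non-decreasing $\gamma_e$. Let
$d^1,\dots,d^r$ be the basis of $V$ in reduced row echelon form for this order,
let $e_1,\dots,e_r$ be its pivots, and put $\alpha_k=\gamma_{e_k}$. Thus
\begin{equation}\label{eq:echelon}
d^k_e=0\quad\text{if }\gamma_e<\alpha_k,\qquad\qquad
h=\sum_kh_{e_k}d^k\quad\text{for all }h\in V .
\end{equation}
For $z\in V$, the matrix $(t^{\gamma_e}\exp z_e)_{e\in G}$ lies in $\B$ if and
only if its scalar product with each $d^k$ is $\kappa(d^k)$, that is,
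\begin{equation}\label{eq:system}
\sum_{e:\,\gamma_e\geq\alpha_k}d^k_e\,t^{\gamma_e-\alpha_k}\exp z_e
=t^{-\alpha_k}\kappa(d^k),\qquad k=1,\dots,r .
\end{equation}
At the solution $z=z(p)$, the left side stays bounded as $t\to0$. So
$\kappa(d^k)=0$ whenever $\alpha_k>0$, and the right side is the constant
$\kappa(d^k)$ for every $k$. Let $\beta_1,\dots,\beta_m$ be the positive
exponents of $t$ on the left, and replace each $t^{\beta_j}$ by a variable $s_j$.
Then~\eqref{eq:system} reads $H(z,s)=0$ for an analytic map
$H:V\times\R^m\to\R^r$. By continuity, $H(z^*,0)=0$.

\emph{The Jacobian.} Suppose that a non-zero $h\in V$ lies in the kernel of
$\partial_zH(z^*,0)$, so that
\begin{equation}\label{eq:kernel}
\sum_{e:\,\gamma_e=\alpha_k}d^k_e\exp(z^*_e)\,h_e=0,\qquad k=1,\dots,r .
\end{equation}
Let $\alpha=\min\{\gamma_e\mid h_e\neq0\}$. If $\gamma_e=\alpha$,
then~\eqref{eq:echelon} gives $h_e=\sum_{k:\,\alpha_k=\alpha}h_{e_k}d^k_e$,
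because $h_{e_k}=0$ when $\alpha_k<\alpha$ and $d^k_e=0$ when $\alpha_k>\alpha$.
Multiplying~\eqref{eq:kernel} by $h_{e_k}$ and summing over the $k$ with
$\alpha_k=\alpha$, we find
\[
\sum_{e:\,\gamma_e=\alpha}\exp(z_e^*)\,h_e^2=0 ,
\]
contrary to the choice of $\alpha$. As $\dim V=r$, the map $\partial_zH(z^*,0)$
is invertible.

\emph{The expansion.} Let $\zeta$, with values in $V$, be given by the implicit
function theorem, and put $\Phi_e=\exp\zeta_e$. For small $t>0$, the matrix with
entries $t^{\gamma_e}\Phi_e(t^{\beta_1},\dots,t^{\beta_m})$ lies in $\B$
by~\eqref{eq:system}, and its logarithm lies in $-p\gamma+V=pb+V$. By
Proposition~\ref{prop:scaling}, it is $X(p)$. The Taylor series
$\sum_\nu\phi_{e,\nu}s^\nu$ of $\Phi_e$ converges absolutely near $0$, so
\[
x_e(p)=\sum_{\nu\in\mathbb{Z}_{\geq0}^m}\phi_{e,\nu}\,
t^{\gamma_e+\nu_1\beta_1+\dots+\nu_m\beta_m}
\]
converges absolutely for small $|t|$. Since every $\beta_j$ is positive, only
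finitely many terms have an exponent below a given bound. The entries outside
$G$ are zero.
\end{proof}

\begin{remark}
Dividing out the leading orders before applying the implicit function theorem is
the idea of the Newton--Puiseux method. The leading behaviour described in
Lemma~\ref{lem:order} is, for large $p$, also a consequence of the expansion of
the dual trajectory in~\cite{CSM}. Property (b) is an approximate version, for
permutations, of the cycle cover property of the max-balanced flows
of~\cite{SS,RSS}; see~\cite{HPTH} for max-balancing in the assignment problem.
No result of these papers is used above.
\end{remark}

\subsection{Exact speed of convergence}

Let $G_0\subset G$ be the union of the optimal permutations. If every
permutation is optimal, then $X(p)=X^*$ for all $p$, by Theorem~\ref{thm:main}.
In the remaining case, the speed of convergence is as follows.

\begin{proposition}\label{prop:rate}
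Assume that some permutation is not optimal, and put
\[
c=\min_{\sigma:\,\Delta(\sigma)>0}\frac{\Delta(\sigma)}{|\sigma\setminus G_0|} .
\]
The denominators are non-zero and, with $C$ as in Lemma~\ref{lem:order},
\[
\exp(-C-cp)\leq\max_{e\in G}|x_e(p)-x^*_e|\leq n^2\exp(C-cp)
\qquad\text{for all }p>0 .
\]
\end{proposition}

\begin{proof}
Divide (a) and (b) by $p$ and let $p\to\infty$. As there are finitely many
permutations, $\gamma$ vanishes on some permutation, and each $e$ lies on a
permutation $\sigma_e$ on which $\gamma\leq\gamma_e$. By~\eqref{eq:kappa}, the
functions $\Delta(\sigma)$ and $\sum_{f\in\sigma}\gamma_f$ of $\sigma$ differ by
a constant. Both have minimum $0$, so they are equal. Hence $\gamma$ vanishes on
$G_0$. Conversely, if $\gamma_e=0$, then $\sigma_e$ is optimal. Thus
$G_0=\{e\mid\gamma_e=0\}$, and no non-optimal permutation is contained in $G_0$.

Let $\gamma_e$ be the least positive entry of $\gamma$. Then
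$\Delta(\sigma)\geq\gamma_e|\sigma\setminus G_0|$ for every $\sigma$, with
equality for the non-optimal permutation $\sigma_e$. So $c=\gamma_e$. Since $X^*$
vanishes outside $G_0$, Lemma~\ref{lem:order} gives the lower bound, as well as
\begin{equation}\label{eq:off}
\sum_{f\notin G_0}x_f(p)\leq n^2\exp(C-cp).
\end{equation}

It remains to treat an entry $(k,l)\in G_0$ with $x_{kl}(p)\neq x^*_{kl}$. In the
notation of the previous proof, $X(p)=\exp z(p)$ on $G_0$, and therefore
$X^*=\exp z^*$ on $G_0$. Write $z_{ij}(p)-z^*_{ij}=u_i-v_j$, put
$\theta=\min(u_k,v_l)$, and define $d\in V$ by
$d_{ij}=\mathbf{1}_{u_i>\theta}-\mathbf{1}_{v_j>\theta}$. Then $|d_{kl}|=1$,
$|d_f|\leq1$ for all $f$, and $d_f(x_f(p)-x^*_f)\geq0$ for all $f\in G_0$. Since
$\ip{d}{X(p)-X^*}=0$, we get
\[
|x_{kl}(p)-x^*_{kl}|\leq\sum_{f\in G_0}d_f\bigl(x_f(p)-x^*_f\bigr)
=-\sum_{f\notin G_0}d_fx_f(p)\leq\sum_{f\notin G_0}x_f(p),
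\]
and~\eqref{eq:off} completes the proof.
\end{proof}

\begin{example}
The matrix
\[
A=\begin{pmatrix}1&0.99&0.99\\0.99&1&1/3\\0.25&0.5&1\end{pmatrix}
\]
is studied numerically in~\cite{SGG}. Here $G_0$ is the diagonal. The ratio
$\Delta(\sigma)/|\sigma\setminus G_0|$ equals $-\log0.99$ for the transposition
$(1,2)$, and exceeds $0.23$ for the four other non-optimal permutations. Hence
$c=-\log0.99\approx0.01005$, which accounts for the slow convergence observed
there. The exponent in Theorem~\ref{thm:main} is $c/3$.
\end{example}

\section{Conclusion}

We derived the convergence of $X(p)$ to the optimal matrix of maximal entropy,
with an explicit exponential bound, from one Birkhoff decomposition and one
comparison of relative entropies. The only hypothesis is total support, so zero
entries and ties between permutations are allowed. The same decomposition gives
the order of magnitude of each entry. The expansion in generalized Dirichlet
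series then follows from the implicit function theorem, and the exact speed of
convergence is the least gap per entry lying outside the optimal permutations.

\end{document}
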